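# Empirical Risk Minimization Does Not Fully Pool the Source Data in Few-Shot Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantee of Du, Hu, Kakade, Lee and Lei (2020) for shared linear representations can be improved. Their estimator fits a $k$-dimensional representation of $\mathbb R^d$ to $T$ source tasks, with $n_1$ samples each, by empirical risk minimization (ERM). We show that, under their assumptions, its worst-case representation error on a fixed target task is
$$\tilde\Theta\Big(\frac{kd}{n_1T}+\frac{k^2}{n_1}\sqrt{\frac dT}\Big).$$
For a uniformly random target, $k^2$ becomes $k$. With many tasks the error therefore decays like $1/\sqrt T$, and on a fixed target it exceeds the minimax rate by a factor of $k\sqrt{T/d}$. The lower bound holds in a well-specified Gaussian model with unit signal strength, where ERM is maximum likelihood. It comes from input covariances that force every global minimizer to tilt in a prescribed wrong direction. The loss is avoidable: a spectral method that sees only the source data attains $\tilde O(kd/(n_1T))$, however ill-conditioned the covariances are.

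## 1 Introduction

A learner with few examples of a target task can borrow a feature map from related source tasks. The standard way to obtain this map is to minimize the total source loss, jointly over the map and one linear head per task. Ideally, $T$ source tasks with $n_1$ samples each would then be as useful as $n_1T$ samples of a single problem.

Du et al. (2020) analyzed this procedure for linear features, allowing each task its own input covariance. With $n_2$ samples from a random target task, they bounded the excess risk by $\tilde O(\frac{kd}{n_1T}+\frac k{n_2})$. Two features of their result invite improvement.

The first is that the proof produces a further term $k/n_1$, which does not decrease with $T$. It is absorbed by assuming $n_2\lesssim n_1$. The second is that, for a fixed target, both source terms grow by a factor of $k$ (their Remark 4.2). Later work removed these losses for other estimators with well-conditioned inputs. This leaves a question about the original method:

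> *Are the two losses artifacts of the analysis, or does ERM really waste source data?*

We show that ERM does waste source data, and we determine how much.

First, we construct instances that satisfy the assumptions of Du et al. on the source tasks, and on which ERM has error $\Omega(\frac{k^2}{n_1}\sqrt{d/T})$ for a fixed target. This is the geometric mean of the two terms in their Remark 4.2, so that remark is tight when $T\asymp d$.

Second, we prove a matching upper bound that has no dependence on the condition number.

Third, we give an efficient estimator that attains the minimax rate, also without dependence on the condition number.

The table summarizes the representation errors at unit noise and unit signal strength. Logarithms are omitted and all entries are capped at 1.

| Target | Bound of Du et al. | Worst case of ERM | Minimax rate |
|---|---|---|---|
| uniformly random | $\frac{kd}{n_1T}+\frac{k}{n_1}$ | $\frac{kd}{n_1T}+\frac{k}{n_1}\sqrt{\frac dT}$ | $\frac{kd}{n_1T}$ |
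| fixed | $\frac{k^2d}{n_1T}+\frac{k^2}{n_1}$ | $\frac{kd}{n_1T}+\frac{k^2}{n_1}\sqrt{\frac dT}$ | $\frac{kd}{n_1T}$ |

The gap can decide whether few-shot learning works at all. Take $k=d^{0.9}$, $n_1\asymp d$, $n_2=d^{0.95}$, and any $T$ between $d$ and $d^{2.6}$. On our instance ERM has excess risk $\Omega(1)$, while the spectral estimator has excess risk $\tilde O(d^{-0.05})$. The target's regression vector is even one of the source vectors.

The mechanism is that a task which does not need some features uses them to fit its noise. How much noise it can fit depends on the representation and on the task's covariance. Such tasks can therefore favor a wrong representation strongly enough to outweigh the tasks that need those features.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. The results follow in three sections:

- Section 4 gives the lower bound for ERM.
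- Section 5 gives the matching upper bound.
- Section 6 gives an estimator that pools all source samples.

Section 7 lists what remains open. The longer proofs are in the appendices.

## 2 Related Work

The theory of multitask representation learning goes back to Baxter (2000) and Maurer et al. (2016). Fast rates for the linear model are due to Du et al. (2020) and, for isotropic inputs, Tripuraneni et al. (2021), who also proved a minimax lower bound. Zhang, Lee et al. (2024) extended the analysis of ERM to dependent data and smaller tasks. Their bound retains a term of order $k/n_1$.

Sharper rates are known for other estimators. Tian et al. (2023) and Niu et al. (2024) use spectral methods. Niu et al. identify the minimax squared principal angle for isotropic inputs and unit noise as $\tilde\Theta(\frac{kd}{n_1T}+\frac{k^2d}{n_1^2T})$. Cai et al. (2026) obtain sharp rates for well-conditioned designs and unevenly spread heads. Ding et al. (2026) reach $\tilde O(\frac{kd}{n_1T})$ by a gradient method for nearly isotropic designs with $T<d$. Both Niu et al. and Ding et al. point out that the available bound for ERM is worse by a factor of $k$. We know of no earlier lower bound that separates ERM itself from the minimax rate in this model.

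Zhang, Toso et al. (2023) showed that non-isotropic inputs bias the updates of alternating minimization-descent, and they corrected those updates. The failure we exhibit belongs to the global minimizer, so better optimization cannot repair it.

It has been known since Neyman and Scott (1948) that maximum likelihood can be inefficient when each group of observations has its own parameter. For PCA with unequal noise levels, Hong et al. (2018) showed that the likelihood weights are not optimal. Our example is of this kind, with a polynomial loss in the rate.

The covering argument in Section 5 follows Law et al. (2021). The estimator in Section 6 combines the two-replica device of Niu et al. with a whitening step like that of Cai et al. We choose the whitening by the design criterion of Kiefer and Wolfowitz (1960).

## 3 Notation and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projection onto the column span of $A$ is $P_A$, and $P_A^\perp=I-P_A$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. In a hypothesis, $x\ll y$ means $Cx\le y$ for a large enough universal constant $C$. Throughout, $\delta\in(0,1/2)$ and $L=\log(dT/\delta)$.

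**Problem setup.** Task $t\in[T+1]$ generates samples
$$y=x^\top\theta_t^*+z,\qquad \theta_t^*=B^*w_t^*,\qquad B^*\in\mathbb R^{d\times k},$$
where $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. Each source task $t\le T$ supplies $n_1$ independent samples $(X_t,y_t)$, and the target task supplies $n_2$.

Let $\mathcal X(\Theta)=[X_1\theta_1,\dots,X_T\theta_T]$ and $W^*=[w_1^*,\dots,w_T^*]$. The source labels are then $Y=\mathcal X(\Theta^*)+Z$ with $\Theta^*=B^*W^*$. ERM returns
$$(\hat B,\hat W)\in\arg\min_{B\in\mathbb R^{d\times k},\,W\in\mathbb R^{k\times T}}\|Y-\mathcal X(BW)\|_F^2.\tag{1}$$

**Data assumptions.** We use Assumptions 4.1–4.3 of Du et al.

*Assumption 3.1 (subgaussian inputs).* In task $t$, $x=\Sigma_t^{1/2}\bar x$, where $\bar x$ is centered, isotropic and $\rho^2$-subgaussian. The source covariances are invertible.

*Assumption 3.2 (covariance dominance).* $\Sigma_t\succeq c\,\Sigma_{T+1}$ for every $t\le T$, where $c>0$.

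*Assumption 3.3 (diversity).* $\|w_t^*\|\asymp1$ and $\sigma_k^2(W^*)\gtrsim T/k$.

Let $\kappa=\max_{t\le T}\lambda_{\max}(\Sigma_t)/\min_{t\le T}\lambda_{\min}(\Sigma_t)$. Fix a universal constant $\epsilon\le0.1$. If $n_1\gg\rho^4(d+\log(T/\delta))$, then with probability at least $1-\delta/4$,
$$(1-\epsilon)\Sigma_t\preceq X_t^\top X_t/n_1\preceq(1+\epsilon)\Sigma_t\quad\text{for all }t\le T\tag{2}$$
(Vershynin, 2018, Theorem 4.6.1).

**Representation error.** The target head is drawn from a distribution $\nu$ on the unit sphere. Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $M=\mathbb E_\nu[ww^\top]$. A fixed target has $\gamma_1=1$, and a uniformly random target has $\gamma_j=1/k$ for all $j$. Define
$$\mathrm{RE}(B)=\mathbb E_{w\sim\nu}\min_{v\in\mathbb R^k}\big\|\Sigma_{T+1}^{1/2}(Bv-B^*w)\big\|^2 .$$
For any $B$ computed from the source data, the target excess risk satisfies
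$$\tfrac12\mathrm{RE}(B)\le\mathbb E_\nu[\mathrm{ER}]\lesssim\mathrm{RE}(B)+\frac{\sigma^2(k+\log(1/\delta))}{n_2}.\tag{3}$$
The left inequality holds for every way of fitting the target head. The right one holds for least squares with probability $1-\delta$ when $n_2\gg\rho^4(k+\log(1/\delta))$. It is the target-task step in Appendix A of Du et al., which does not use how $B$ was obtained. We therefore work with $\mathrm{RE}$.

**Definition 3.4.** An instance is *normalized* if its inputs are Gaussian, $\Sigma_{T+1}=I\preceq\Sigma_t$, $B^{*\top}B^*=I$, the heads are unit vectors, and all eigenvalues of $W^*W^{*\top}$ are of order $T/k$.

A normalized instance satisfies Assumptions 3.1–3.3 with $c=\rho=1$, and $\mathrm{RE}\le1$ on it.

## 4 A Lower Bound for Empirical Risk Minimization

Put
$$R=\frac{\sigma^2k^2}{n_1}\sqrt{\frac dT}.$$

**Theorem 4.1 (main lower bound).** *Suppose that $2\le k\ll\min\{d,T\}$, $n_1\gg d+\log(T/\delta)$ and $k\min\{d,T\}\gg\log(1/\delta)$. For every $\nu$ and every integer $1\le j\le k/2$, there is a normalized instance with $\kappa\le(n_1T(\sigma+1/\sigma))^{O(1)}$ on which, with probability at least $1-\delta$, every solution of (1) satisfies*
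$$\mathrm{RE}(\hat B)\gtrsim\gamma_j\min\{j,R\}.$$
*In particular, the error is $\Omega(\min\{1,R\})$ for a fixed target and $\Omega(\min\{1,R/k\})$ for a uniformly random target.*

**The instance.** Let $\ell=\lfloor k/2\rfloor$, $h=k-\ell$ and $a=d-k-\ell$. Split $\mathbb R^d$ into coordinate blocks $A,E,F,G$ of dimensions $h,\ell,\ell,a$, and write $\theta=(\theta^A,\theta^E,\theta^F,\theta^G)$. The true representation $B^*$ is the inclusion of $\mathbb R^k=A\oplus E$.

The instance depends on a large number $K$ and on a diagonal $\ell\times\ell$ matrix $D$ with diagonal entries in $(0,1]$. We call $D$ the *tilt*. The source inputs are $\mathcal N(0,S_t^\top S_t)$, and there are two kinds of source task.

- There are $m$ *decoy* tasks. Their heads cycle through the standard basis of $A$, and
$$S_t\theta=\big(K^2\theta^A,\ 2\theta^E,\ K^2(\theta^F-D\theta^E),\ K\theta^G\big).$$
- There are $T-m$ *anchor* tasks. Their heads cycle through the standard basis $u_1,\dots,u_\ell$ of $E$ and the vector $u_0=\ell^{-1/2}\sum_{i=1}^\ell u_i$, and
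$$S_t\theta=\big(K^2\theta^A,\ K^2\theta^E,\ J_t\theta^F,\ \theta^G\big),\qquad J_t=P_{Dw_t}+KP_{Dw_t}^\perp .$$

Here $w_t$ denotes $w_t^*$ viewed as a vector in $A$ for a decoy, and in $E$ for an anchor.

To choose $m$, let $\Lambda$ be a large universal constant, fixed in Appendix A. Take $m=\lfloor T/2\rfloor$ if this is at least $\Lambda a$. Otherwise take $m=\min\{\lfloor T/2\rfloor,\lfloor a/\Lambda\rfloor\}$. In both cases,
$$m\asymp T,\qquad\max\{a,m\}\ge\Lambda\min\{a,m\}.\tag{4}$$

Since $\|\theta^F\|^2\le2\|\theta^F-D\theta^E\|^2+2\|\theta^E\|^2$, we have $I\preceq S_t^\top S_t\preceq O(K^4)I$. Every head occurs $\Theta(T/k)$ times. So the instance is normalized and $\kappa=O(K^4)$.

**Proposition 4.2 (ERM adopts the tilt).** *Assume the conditions of Theorem 4.1 and $\|D\|_F^2\ll R$. Let $\Pi=n_1T(\sigma+1/\sigma)\|D^{-1}\|$ and $K=\Pi^{C'}$, for a large enough universal constant $C'$. With probability at least $1-\delta$, for every solution of (1) there is a matrix $\Delta_F$ such that*
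$$\theta^F=\Delta_F\begin{bmatrix}\theta^A\\ \theta^E\end{bmatrix}\ \text{ for all }\theta\in\mathrm{span}(\hat B),\qquad\big\|\Delta_F-[0,D]\big\|\le\Pi^{-4}.$$
*The same holds for every $(B,W)$ whose objective in (1) is within a small universal constant times $\sigma^2k\sqrt{dT}$ of the minimum.*

The true representation has $\Delta_F=0$. The proof is in Appendix A, and its idea is as follows.

Each decoy has $\ell$ coefficients that it does not need. For most representations, the factor $K^2$ confines these coefficients to fitting the noise in block $F$. At tilt exactly $D$, that block cancels. The spare coefficients can then use an $\ell$-dimensional subspace of $G$, which ERM is free to choose.

This choice is a principal component analysis of pure noise. It explains about $(\sqrt a+\sqrt m)^2$ units of noise per dimension, where a fixed linear model explains $a+m$. The total surplus has order $k\sqrt{dT}$. The tilt costs the anchors about $n_1T\|D\|_F^2/(k\sigma^2)$, so ERM accepts it when $\|D\|_F^2\ll R$.

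The matrices $J_t$ make ERM accept all entries of $D$ together. This allows us to spend most of the budget $R$ on a single direction.

*Proof of Theorem 4.1.* Choose coordinates on $\mathbb R^k$ in which $u_i$ is an eigenvector of $M$ with eigenvalue $\gamma_i$, for $1\le i\le\ell$. Let $s^2=\min\{1,c_3R/j\}$, with $c_3$ a small constant. Set $D_{ii}=s$ for $i\le j$ and $D_{ii}=s/\sqrt k$ otherwise. Then $\|D\|_F^2\le2c_3R$, so Proposition 4.2 applies, and $\kappa$ has the stated size.

The map $\theta\mapsto\theta^F-\Delta_F(\theta^A,\theta^E)$ has norm at most 2. It vanishes on $\mathrm{span}(\hat B)$ and sends $B^*w$ to $-\Delta_Fw$. Hence
$$\mathrm{RE}(\hat B)\ge\tfrac14\mathbb E_\nu\|\Delta_Fw\|^2\ge\tfrac14\big(\mathbb E_\nu\|Dw^E\|^2-2\Pi^{-4}\big).$$
Moreover, $\mathbb E_\nu\|Dw^E\|^2\ge s^2(\gamma_1+\dots+\gamma_j)\ge s^2/k\ge\Pi^{-3}$. It follows that $\mathrm{RE}(\hat B)\ge s^2j\gamma_j/8$. The two special cases are $j=1$ and $j=\ell$. ∎

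**Remark 4.1 (the condition $cn_1\ge n_2$).** Theorem 4.1 of Du et al. assumes $cn_1\ge n_2$, and our result is consistent with it. For $T\ge d$, our Theorems 4.1 and 5.1 show that this condition can be relaxed to $n_2\lesssim cn_1\sqrt{T/d}$ and no further, up to logarithms.

**Remark 4.2 (signal strength).** When the signal is close to the detection threshold, all estimators incur an error of order $T^{-1/2}$ (Cai and Zhang, 2018; Niu et al., 2024). Our instance has unit signal strength, and the lower bound persists for arbitrarily large $n_1$.

## 5 A Matching Upper Bound

The next result needs no normalization and does not involve $\kappa$.

**Theorem 5.1 (main upper bound).** *Under Assumptions 3.1–3.3, suppose that $2k\le\min\{d,T\}$ and $n_1\gg\rho^4(d+\log(T/\delta))$. Fix $\nu$. With probability at least $1-\delta$, every solution of (1) satisfies*
$$\mathrm{RE}(\hat B)\lesssim\frac{\sigma^2L}{cn_1}\Big(\frac{kd}T+\gamma_1k^2\sqrt{\frac dT}\Big).$$

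The proof is in Appendix B. Du et al. charge the representation for all of the fitted noise, which has order $k(d+T)$. However, all full-rank choices of the smaller factor in $BW$ fit the same amount of noise in expectation. Only the fluctuations around this amount, of order $k\sqrt{dT}$, can mislead ERM.

The first term is unavoidable for any method. This is known for the principal angle (Tripuraneni et al., 2021; Niu et al., 2024). We include the standard argument in the form needed here.

**Proposition 5.2.** *Let $k\ll d$ and $k\le T$. For every $\nu$ and every estimator $B\in\mathbb R^{d\times k}$ based on the source data, there is a normalized instance on which $\mathrm{RE}(B)\gtrsim\min\{1,\sigma^2kd/(n_1T)\}$ with probability at least $1/3$.*

*Proof.* Let $\Sigma_t=I$ and let the heads cycle through a basis. Let $B^*$ have upper block $\sqrt{1-r^2}\,I_k$ and lower block $rQ$, where $Q$ is a uniformly random $(d-k)\times k$ matrix with orthonormal columns.

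Fix a unit vector $w$ and condition on $Q(I-ww^\top)$. Then $q=Qw$ is uniform on the unit sphere of a subspace of dimension $d-2k+1$. Compare the data with a reference model in which $q$ is replaced by 0. The KL divergence is $n_1r^2\|W^{*\top}w\|^2/(2\sigma^2)\le n_1r^2T/(k\sigma^2)$.

If $B^*w$ is within $r/2$ of $\mathrm{span}(B)$, then $q$ is within $1/2$ of a subspace of dimension at most $k$ determined by $B$. In the reference model $B$ is independent of $q$, so this event has probability $e^{-\Omega(d)}$. By data processing, its true probability is at most $(\mathrm{KL}+\log2)/\Omega(d)$. This is at most $1/2$ for a suitable $r^2\asymp\min\{1,\sigma^2kd/(n_1T)\}$.

Now average over $w\sim\nu$ and $Q$. For some $Q$, the $\nu$-measure of targets at distance more than $r/2$ has expectation at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. ∎

Theorem 4.1, Theorem 5.1 and Proposition 5.2 together give the ERM column of the table.

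## 6 An Estimator That Pools All Source Samples

The following procedure uses only $k$ and the source data. Like ERM, it does not know $\sigma$, $c$ or $\Sigma_{T+1}$.

1. Split each source sample into two halves. For $i=1,2$, let $\tilde\Theta_i\in\mathbb R^{d\times T}$ collect the per-task least-squares estimates from half $i$. Let $C_t=\sum_{i=1}^2(X_{t,i}^\top X_{t,i})^{-1}$.
2. Choose a probability vector $\pi$ that maximizes $\log\det C$, where $C=\sum_t(\pi_t+1/T)C_t$.
3. Let $U$ hold the top $k$ left singular vectors of $C^{-1/2}\tilde\Theta_1\tilde\Theta_2^\top C^{-1/2}$. Return $\tilde B=C^{1/2}U$.

Step 2 is a convex program, and any approximate solution with $\max_t\mathrm{Tr}(C^{-1}C_t)\le2d$ suffices.

**Theorem 6.1 (full pooling).** *Under the conditions of Theorem 5.1, suppose also that $B^{*\top}\Sigma_{T+1}B^*\succeq I$ and $cn_1T\gg L\sigma^2kd$. With probability at least $1-\delta$, simultaneously for all $\nu$,*
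$$\mathrm{RE}(\tilde B)\lesssim\frac{L\sigma^2kd}{cn_1T}\Big(1+\frac{L\sigma^2k}{cn_1}\Big).$$

The proof is in Appendix C. On normalized instances with $\sigma=O(1)$, including those of Section 4, the bound is $\tilde O(\sigma^2kd/(n_1T))$. This matches Proposition 5.2.

## 7 Conclusion

Under covariance dominance all $n_1T$ source samples can be pooled, but ERM does not always pool them. We have determined its worst-case error, for fixed and for uniformly random targets, up to one logarithmic factor.

Our lower bound uses a polynomially large condition number, and we have not optimized the exponent. Whether ERM loses a power of $k$ on fixed targets when $\kappa=O(1)$ remains open. The bound also concerns global and near-global minimizers. It would be interesting to know whether gradient descent from a random start avoids the tilted solution.

## Appendix A. Proof of Proposition 4.2

The proof has three claims. Claim A.1 describes the fits that avoid the tilt, Claim A.2 constructs fits that adopt it, and Claim A.3 shows that the latter have smaller loss.

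Constants are chosen in the following order. Lemma A.4 supplies $\epsilon$ and $c_0$, and we set $\Lambda=100/c_0^2$. Next come the constant $c_2$ below and the constants hidden in $\ll$. The exponent $C'$ in $K=\Pi^{C'}$ is chosen last. We write $O_*(x)$ for a quantity of norm at most $\Pi^Cx$, where $C$ is universal and does not depend on $C'$.

Write $X_t=\bar X_tS_t$, where $\bar X_t$ has independent standard Gaussian entries. Put $\eta=\sigma/\sqrt{n_1}$ and $z=Z/\sigma$, and regard $n_1\times T$ matrices as Euclidean vectors. For $\Theta\in\mathbb R^{d\times T}$, let $\Xi(\Theta)$ have columns $\xi_t=S_t(\theta_t-\theta_t^*)$. Define
$$\mathcal A\,\Xi=n_1^{-1/2}[\bar X_1\xi_1,\dots,\bar X_T\xi_T],\qquad g(\Xi)=\|z\|^2-\|z-\mathcal A\,\Xi/\eta\|^2.$$
The objective in (1) equals $\sigma^2(\|z\|^2-g(\Xi(BW)))$. So ERM maximizes $g(\Xi(\Theta))$ over matrices $\Theta$ of rank at most $k$.

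We condition on inputs that satisfy (2). This means $(1-\epsilon)I\preceq\mathcal A^\top\mathcal A\preceq(1+\epsilon)I$.

Let $\mathcal L$ be the linear space of matrices $\Xi$ with the following properties:

- On anchors, $\xi_t^F$ depends only on $w_t$, and $\xi_t^G$ is a linear function of $w_t$.
- On decoys, $(\xi_t^E,\xi_t^G)$ is a linear function of $w_t$.

Each column has $k$ unconstrained coordinates, so
$$\dim\mathcal L\le kT+\ell(\ell+1)+a\ell+(\ell+a)h\le k(T+a)+k^2.$$

**Claim A.1 (a fit is tilted or nearly linear).** *Let $\Theta$ have rank at most $k$ and $\Xi(\Theta)=O_*(1)$. Then $\Theta$ has rank $k$, and its column span is the graph*
$$\theta^F=\Delta_{FA}\theta^A+\Delta_{FE}\theta^E,\qquad\theta^G=\Delta_{GA}\theta^A+\Delta_{GE}\theta^E.$$
*Moreover, at least one of the following holds:*

*(i) $[\Delta_{FA},\Delta_{FE}]=[0,D]+O_*(K^{-1/2})$.*

*(ii) $\Xi(\Theta)$ is within $O_*(K^{-1/2})$ of $\mathcal L$.*

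*Proof.* Since $S_t^\top S_t\succeq I$, we have $\Theta=O_*(1)$. Decoys satisfy $\theta_t^A=w_t+O_*(K^{-2})$, and anchors satisfy $(\theta_t^A,\theta_t^E)=(0,w_t)+O_*(K^{-2})$.

Select one decoy for each basis vector of $A$ and one anchor for each of $u_1,\dots,u_\ell$. In the rows $A\oplus E$, these columns form the matrix
$$\begin{bmatrix}I&0\\O_*(1)&I\end{bmatrix}+O_*(K^{-2}),$$
which has an inverse of size $O_*(1)$. The selected columns therefore span the column space of $\Theta$. This space is a graph, and all four matrices $\Delta$ are $O_*(1)$.

For anchors it follows that
$$\xi_t^F=J_t\Delta_{FE}w_t+O_*(K^{-1}),\qquad\xi_t^G=\Delta_{GE}w_t+O_*(K^{-2}).\tag{5}$$
Since $\xi_t^F=O_*(1)$, the definition of $J_t$ gives $P_{Du_i}^\perp\Delta_{FE}u_i=O_*(K^{-1})$ for $0\le i\le\ell$. Thus $D^{-1}\Delta_{FE}u_i=s_iu_i+O_*(K^{-1})$ for some scalars $s_i$. Comparing the relation for $u_0$ with the sum of the others gives $s_i=s_0+O_*(K^{-1})$. Hence
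$$\Delta_{FE}=s_0D+O_*(K^{-1}).$$

For decoys, $\xi_t^F=O_*(1)$ gives
$$\Delta_{FA}w_t+(\Delta_{FE}-D)\theta_t^E=O_*(K^{-2}).\tag{6}$$

If $|s_0-1|\le K^{-1/2}$, then $\Delta_{FE}-D=O_*(K^{-1/2})$, and (6) gives $\Delta_{FA}=O_*(K^{-1/2})$. This is (i).

Otherwise $(\Delta_{FE}-D)^{-1}=O_*(K^{1/2})$. Put $H=-(\Delta_{FE}-D)^{-1}\Delta_{FA}$. By (6), decoys satisfy $\theta_t^E=Hw_t+O_*(K^{-3/2})$, and therefore
$$\xi_t^E=2Hw_t+O_*(K^{-3/2}),\qquad\xi_t^G=K(\Delta_{GA}+\Delta_{GE}H)w_t+O_*(K^{-1/2}).$$
Together with (5), this is (ii). ∎

To describe the tilted fits, we define three objects. All entries that are not mentioned are zero.

- The matrix $\Xi^\circ$ has $\xi_t^F=Dw_t$ on anchors.
- In the space $\mathcal L_0$, the block $\xi_t^A$ is arbitrary for every task, $\xi_t^E$ is arbitrary on anchors, and $\xi_t^G$ is a linear function of $w_t$ on decoys.
- In the space $\mathcal L_1$, the block $\xi_t^G$ is a linear function of $w_t$ on anchors. On decoys it is arbitrary subject to $\sum_{t\text{ decoy}}\xi_t^Gw_t^\top=0$.

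The spaces $\mathcal L_0$ and $\mathcal L_1$ are orthogonal, and
$$\dim\mathcal L_0=hT+\ell(T-m)+ah=k(T+a)-\ell(a+m).$$
Each $G$-row of a matrix in $\mathcal L_1$ ranges over the same subspace of $\mathbb R^T$, of dimension $b=\ell+m-h\in\{m-1,m\}$. So there is a rank-preserving isometry between $\mathcal L_1$ and $\mathbb R^{a\times b}$.

**Claim A.2 (tilted fits).** *Let $\Xi_0\in\mathcal L_0$ and $\Xi_1\in\mathcal L_1$ be $O_*(1)$, with $\mathrm{rank}(\Xi_1)\le\ell$. Then some $\Theta$ of rank at most $k$ satisfies*
$$\Xi(\Theta)=\Xi^\circ+\Xi_0+\Xi_1+O_*(K^{-1/2}).$$

*Proof.* Write the $G$-blocks of $\Xi_1$ as $Qv_t$, where $Q\in\mathbb R^{a\times\ell}$ has orthonormal columns. On anchors, $v_t=Hw_t$ for some $\ell\times\ell$ matrix $H=O_*(1)$. Obtain $H'$ from $H$ by raising every singular value below $K^{-1/2}$ to $K^{-1/2}$. Write the $G$-blocks of $\Xi_0$ on decoys as $\Gamma w_t$.

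We take all columns of $\Theta$ in the $k$-dimensional space
$$\theta^F=D\theta^E,\qquad\theta^G=K^{-1}\Gamma\theta^A+QH'\theta^E.$$

For an anchor, set $\theta_t^A=K^{-2}\xi_{0,t}^A$ and $\theta_t^E=w_t+K^{-2}\xi_{0,t}^E$. Since $J_tDw_t=Dw_t$,
$$\xi_t=\big(\xi_{0,t}^A,\ \xi_{0,t}^E,\ Dw_t+O_*(K^{-1}),\ Qv_t+O_*(K^{-1/2})\big).$$

For a decoy, set $\theta_t^A=w_t+K^{-2}\xi_{0,t}^A$ and $\theta_t^E=K^{-1}H'^{-1}v_t$. Then
$$\xi_t=\big(\xi_{0,t}^A,\ O_*(K^{-1/2}),\ 0,\ \Gamma w_t+Qv_t+O_*(K^{-2})\big).$$
Both expressions have the required form. ∎

Let $g^\circ$ be the maximum of $g(\Xi^\circ+\Xi_0+\Xi_1)$ over $\Xi_0\in\mathcal L_0$ and $\Xi_1\in\mathcal L_1$ with $\mathrm{rank}(\Xi_1)\le\ell$.

**Claim A.3 (tilting lowers the loss).** *With probability at least $1-\delta/4$ over the noise, $g^\circ-\max_{\mathcal L}g\gtrsim k\sqrt{dT}$.*

*Proof.* Let $P$ and $P_0$ be the projections onto $\mathcal A\mathcal L$ and $\mathcal A\mathcal L_0$. Then $\max_{\mathcal L}g=\|Pz\|^2$.

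Let $\mathcal B$ be the restriction of $P_0^\perp\mathcal A$ to $\mathcal L_1$. We have $\|\mathcal B\,\Xi_1\|=\min_{\Xi_0\in\mathcal L_0}\|\mathcal A(\Xi_0+\Xi_1)\|$. Since $\mathcal L_0\perp\mathcal L_1$, this gives $(1-\epsilon)I\preceq\mathcal B^\top\mathcal B\preceq(1+\epsilon)I$. Let $f$ be the function that Lemma A.4 associates with $\mathcal B$.

Put $\mu=\mathcal A\,\Xi^\circ/\eta$ and $y=z-\mu$. Optimizing first over $\Xi_0$ and then over $\Xi_1$ gives
$$g^\circ=2\langle z,\mu\rangle-\|\mu\|^2+\|P_0y\|^2+f(y)^2.$$

Both $f$ and $\|P_0\cdot\|$ are convex, even and 1-Lipschitz. Any such function $\phi$ satisfies
$$\mathbb E\phi(z-\mu)=\tfrac12\mathbb E[\phi(z-\mu)+\phi(z+\mu)]\ge\mathbb E\phi(z).$$

Let $p=\min\{a,m\}$, $q=\max\{a,m\}$ and $\tau=c_2\sqrt{\ell p}$, with $c_2$ small. By Gaussian concentration and Lemma A.4, the following four bounds hold except with probability $4e^{-\tau^2/2}\le\delta/4$:
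$$\langle z,\mu\rangle\ge-\tau\|\mu\|,\qquad\|Pz\|\le\sqrt{\dim\mathcal L}+\tau,$$
$$\|P_0y\|\ge\sqrt{\dim\mathcal L_0}-1-\tau,\qquad f(y)\ge\sqrt{\ell(q-1)}+c_0\sqrt{\ell(p-1)}-\tau.$$

Both dimensions are $O(\ell q)$, and $\dim\mathcal L-\dim\mathcal L_0\le\ell(p+q)+k^2$. When we square the bounds and subtract, the terms $\ell q$ cancel, leaving
$$g^\circ-\max_{\mathcal L}g\ge c_0\ell\sqrt{pq}-\ell p-2k^2-2\|\mu\|^2-O\big((\tau+1)\sqrt{\ell q}\big).$$

Note that $\ell\sqrt{pq}\asymp k\sqrt{dT}$. Each of the four subtracted terms is at most $c_0\ell\sqrt{pq}/10$:

- For $\ell p$, use (4) and the choice of $\Lambda$.
- For $2k^2$, use $k\ll\min\{d,T\}$.
- For $2\|\mu\|^2$, use $\|\mu\|^2\lesssim\eta^{-2}(T/k)\|D\|_F^2$, the hypothesis $\|D\|_F^2\ll R$, and the identity $\eta^{-2}(T/k)R=k\sqrt{dT}$.
- For the last term, use that $c_2$ is small and $p$ is large. ∎

*Proof of Proposition 4.2.* With probability at least $1-\delta$, we have (2), the conclusion of Claim A.3, and $\|z\|\le2\sqrt{n_1T}$. On this event, $g(\Xi)\ge0$ implies $\|\mathcal A\,\Xi\|\le2\eta\|z\|$, and hence $\Xi=O_*(1)$. Also, $g$ is $O_*(1)$-Lipschitz on balls of radius $O_*(1)$.

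The maximizer defining $g^\circ$ satisfies $\|\mathcal A(\Xi_0+\Xi_1)\|\le2\eta\|z-\mu\|$. By orthogonality, $\Xi_0$ and $\Xi_1$ are both $O_*(1)$. By Claim A.2, some matrix of rank at most $k$ achieves $g\ge g^\circ-O_*(K^{-1/2})$.

By Claim A.3, every minimizer or near-minimizer $\hat\Theta=\hat B\hat W$ therefore satisfies
$$g(\Xi(\hat\Theta))\ge\max_{\mathcal L}g+1>0.$$
So Claim A.1 applies, and its case (ii) is impossible when $C'$ is large. Case (i) holds, with error at most $\Pi^{-4}$. Finally, $\mathrm{span}(\hat B)=\mathrm{span}(\hat\Theta)$ because $\hat\Theta$ has rank $k$. ∎

### A.1 Technical Lemma

The coefficient 1 on the leading term below is what produces the cancellation in Claim A.3. The proof combines a second-moment estimate with concentration, in the spirit of Frieze (1990).

**Lemma A.4.** *There are universal constants $\epsilon,c_0\in(0,0.1]$ with the following property. Let $1\le\ell\ll\min\{a,b\}$, and let $\mathcal B:\mathbb R^{a\times b}\to\mathbb R^n$ be linear with $(1-\epsilon)I\preceq\mathcal B^\top\mathcal B\preceq(1+\epsilon)I$. Define*
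$$f(y)=\max\{\langle y,\mathcal BV\rangle:\ \mathrm{rank}(V)\le\ell,\ \|\mathcal BV\|\le1\}.$$
*Then, for $z\sim\mathcal N(0,I_n)$,*
$$\mathbb Ef(z)\ge\sqrt{\ell\max\{a,b\}}+c_0\sqrt{\ell\min\{a,b\}}.$$

*Proof.* By transposition we may assume $a\le b$. For $U\in\mathbb R^{a\times\ell}$ with orthonormal columns, let $\mathcal B_U$ be the map $V\mapsto\mathcal B(UV)$ on $\mathbb R^{\ell\times b}$. Let $\mathcal P_U$ project onto its range, which has dimension $r=\ell b$. Then $f(y)\ge\|\mathcal P_Uy\|$ and $\mathcal P_U\preceq(1-\epsilon)^{-1}\mathcal B_U\mathcal B_U^\top$.

The operator $\mathcal B_U^\top\mathcal B_{U'}$ is within $\epsilon$, in operator norm, of $V\mapsto U^\top U'V$. Hence
$$\mathrm{Tr}(\mathcal P_U\mathcal P_{U'})\le(1-\epsilon)^{-2}\|\mathcal B_U^\top\mathcal B_{U'}\|_F^2\le3b\|U^\top U'\|_F^2+3\epsilon^2r.$$

Take $U$ and $U'$ independent and uniformly distributed. The function $\varphi=\|U^\top U'\|_F$ is 1-Lipschitz in $U$ and has second moment $\ell^2/a$. Concentration on $SO(a)$ (Meckes, 2019, Theorem 5.17) gives $\Pr(\varphi\ge\ell/\sqrt a+t)\le e^{-\Omega(at^2)}$. So, for some universal $\beta\in(0,1/2]$,
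$$\mathbb E\exp(3\beta^2a\varphi^2)\le2e^{\ell^2}.$$

Let $\alpha=\beta\sqrt{a/b}$. Let $\mathbb Q$ be the mixture of $\mathcal N(0,I+\alpha\mathcal P_U)$ over $U$, and let $\mathbb P=\mathcal N(0,I)$. A Gaussian integral gives
$$1+\chi^2(\mathbb Q\|\mathbb P)=\mathbb E\det(I-\alpha^2\mathcal P_U\mathcal P_{U'})^{-1/2}\le\mathbb Ee^{\alpha^2\mathrm{Tr}(\mathcal P_U\mathcal P_{U'})}\le2e^{\ell^2+\epsilon^2\ell a}.$$
Therefore $\mathrm{KL}(\mathbb Q\|\mathbb P)\le1+\ell^2+\epsilon^2\ell a$. On the other hand,
$$\mathbb E_{\mathbb Q}f\ge\sqrt{1+\alpha}\,(\sqrt r-1)\ge\sqrt r+\tfrac\beta3\sqrt{\ell a}-2.$$

Since $f$ is 1-Lipschitz, the transportation inequality of Talagrand (1996) gives $\mathbb E_{\mathbb P}f\ge\mathbb E_{\mathbb Q}f-\sqrt{2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}$. With $\epsilon=\beta/20$ and $\ell\ll a$, the lemma follows with $c_0=\beta/6$. ∎

## Appendix B. Proof of Theorem 5.1

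We use the following setting. Let $\Phi(u)$ be an $n\times r$ matrix that depends affinely on $u\in\mathbb R^p$, where $2\le p\le n$ and $r\le n$. Let $P_u$ project onto its column span. Let $z\sim\mathcal N(0,I_n)$ and $\lambda=p\log(n/\delta)$.

**Claim B.1 (selecting a subspace by least squares).** *Suppose that $r<n$, that $\Phi(u^*)$ has rank $r$, and that the fixed vector $\mu$ lies in its span. With probability at least $1-\delta/4$, every minimizer $\hat u$ of $\|P_u^\perp(\mu+z)\|$ satisfies*
$$\|P_{\hat u}^\perp\mu\|^2\lesssim\sqrt{r\lambda}+\lambda.$$

*Proof.* Apply Lemma B.2 to $\Phi(u)$ and to $[\Phi(u),\mu]$. Let $x=\|P_{\hat u}^\perp\mu\|$, which we may assume is positive, and let $e=P_{\hat u}^\perp\mu/x$. Comparing $\hat u$ with $u^*$ and using $\mathrm{rank}(P_{\hat u})\le r$ gives
$$x^2+2x\langle z,e\rangle\le\|P_{\hat u}z\|^2-\|P_{u^*}z\|^2\lesssim\sqrt{r\lambda}+\lambda.$$

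The projection onto the span of $[\Phi(\hat u),\mu]$ is $P'=P_{\hat u}+ee^\top$. Its rank exceeds that of $P_{\hat u}$ by one, so
$$\langle z,e\rangle^2=\|P'z\|^2-\|P_{\hat u}z\|^2\lesssim\sqrt{r\lambda}+\lambda.$$
The two displays imply the claim. ∎

*Proof of Theorem 5.1.* Condition on (2), so that $\mathcal X$ is injective. Projecting $Y$ onto the range of $\mathcal X$ does not change the solutions of (1). We work in this range, which has dimension $n=dT$, and write $Y/\sigma=\mu+z$ with $\mu=\mathcal X(\Theta^*)/\sigma$.

Define the linear map
$$H(y)=\sigma\,\Sigma_{T+1}^{1/2}\,\mathcal X^{-1}(y)\,W^{*\dagger}M^{1/2},$$
with the Frobenius norm on its values. By (2) and Assumption 3.2, the map $y\mapsto\sigma\Sigma_{T+1}^{1/2}\mathcal X^{-1}(y)$ has squared operator norm $O(\sigma^2/(cn_1))$. By Assumption 3.3, right multiplication by $W^{*\dagger}M^{1/2}$ has squared operator norm $O(\gamma_1k/T)$. Its squared Hilbert–Schmidt norm is $d\|W^{*\dagger}M^{1/2}\|_F^2=O(dk/T)$. Thus
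$$\|H\|^2\lesssim\frac{\sigma^2\gamma_1k}{cn_1T},\qquad\|H\|_F^2\lesssim\frac{\sigma^2kd}{cn_1T}.\tag{7}$$

Since $\Theta^*W^{*\dagger}=B^*$, every $\Theta$ with columns in $\mathrm{span}(\hat B)$ gives the bound
$$\mathrm{RE}(\hat B)\le\|H(\mathcal X(\Theta)/\sigma-\mu)\|_F^2.\tag{8}$$

Let $u$ be the smaller of the two factors, and let $\Phi(u)$ be the map from the other factor to $\mathcal X(BW)$. Then $p=k\min\{d,T\}$ and $r=k\max\{d,T\}$, so $\sqrt{r\lambda}+\lambda\lesssim Lk\sqrt{dT}$.

*Case $T\ge d$.* Here $u=B$. Take $u^*$ to be a rank-$k$ matrix whose span contains that of $B^*$. Apply (8) to $\Theta=\sigma\mathcal X^{-1}(P_{\hat u}\mu)$. By Claim B.1,
$$\mathrm{RE}(\hat B)\le\|H\|^2\|P_{\hat u}^\perp\mu\|^2\lesssim\|H\|^2Lk\sqrt{dT}.$$

*Case $T<d$.* Here $u=W$ and $u^*=W^*$. Apply (8) to $\Theta=\hat B\hat W$, for which $\mathcal X(\Theta)/\sigma-\mu=P_{\hat u}z-P_{\hat u}^\perp\mu$. By Lemma B.2 and Claim B.1,
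$$\mathrm{RE}(\hat B)\lesssim\|H\|_F^2+\|H\|^2Lk\sqrt{dT}.$$

In both cases (7) completes the proof. ∎

### B.1 Technical Lemma

**Lemma B.2.** *Fix a linear map $H$ on $\mathbb R^n$. With probability at least $1-\delta/8$, for all $u$,*
$$\big|\|P_uz\|^2-\mathrm{rank}(P_u)\big|\lesssim\sqrt{r\lambda}+\lambda,\qquad\|HP_uz\|^2\lesssim\|H\|_F^2+\lambda\|H\|^2.$$

*Proof.* We first cover the projections. Let $V_j(\Phi)$ be the sum of the Gram determinants of all sets of $j$ columns of $\Phi$, with $V_0=1$. If $\Phi(u)$ has rank $j$, then $V_j(\Phi(u))>0$, and for every vector $v$,
$$V_{j+1}([\Phi(u),v])=V_j(\Phi(u))\,v^\top P_u^\perp v.$$

Consider the polynomials $V_{j+1}([\Phi(u),v])-sV_j(\Phi(u))$. Here $v$ is a standard basis vector or a sum of two distinct ones, and $s\in n^{-2}\mathbb Z\cap[0,2]$. There are $O(n^4)$ of these polynomials, each of degree $O(n)$. Their signs determine each entry of $P_u$ to within $O(n^{-2})$.

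By Warren's theorem (Goldberg and Jerrum, 1995, Corollary 2.1), $q\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(8eq\Delta/p)^p$ sign vectors in $\{-,0,+\}^q$. Choose one projection for each rank and each sign vector. This gives a set of $n^{O(p)}$ projections, and every $P_u$ is within operator distance $O(1/n)$ of a member of the same rank.

On this finite set, the two bounds follow from the $\chi^2$ tail bound, Gaussian concentration and a union bound. We also have $\|z\|^2\lesssim n+\log(1/\delta)$ with the required probability. Passing to a general $u$ then changes the first quantity by $O(\lambda)$ and changes $\|HP_uz\|$ by $O(\sqrt\lambda\|H\|)$. ∎

## Appendix C. Proof of Theorem 6.1

Condition on the inputs, with (2) holding for both halves. The derivative of $\log\det C$ in $\pi_t$ is $\mathrm{Tr}(C^{-1}C_t)$. At a maximizer over the simplex, therefore,
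$$\mathrm{Tr}(C^{-1}C_t)\le\sum_s\pi_s\mathrm{Tr}(C^{-1}C_s)\le d.$$
By definition, $\sum_tC_t\preceq TC$. By (2) and Assumption 3.2, $\|\Sigma_{T+1}^{1/2}C_t\Sigma_{T+1}^{1/2}\|\lesssim1/(cn_1)$ for every $t$. Hence
$$\|\Sigma_{T+1}^{1/2}C^{1/2}\|^2\lesssim1/(cn_1).\tag{9}$$

Put $\Psi=C^{-1/2}\Theta^*/\sigma$ and $N_i=C^{-1/2}(\tilde\Theta_i-\Theta^*)/\sigma$. The columns of $N_1$ and $N_2$ are independent centered Gaussian vectors. Within each $N_i$, their covariances have trace at most $d$ and sum to at most $TI$.

A centered Gaussian $d_1\times d_2$ matrix $G$ satisfies $\Pr(\|G\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$, where $v=\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\}$ (Tropp, 2015, Theorem 4.1.1). So for a fixed matrix $H$ with rows $h_1,\dots,h_T$ and at most $d+T$ columns, with probability at least $1-\delta/20$,
$$\|N_iH\|^2\lesssim L\big(T\max_t\|h_t\|^2+d\|H\|^2\big).\tag{10}$$

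Let $V=W^{*\top}(W^*W^{*\top})^{-1/2}$. Its columns are orthonormal, its rows have squared norm $O(k/T)$, and $\Psi=\Psi VV^\top$. Applying (10) with $H=V$ and with $H=I$ gives
$$\|N_iV\|^2\lesssim Ld,\qquad\|N_2\|^2\lesssim L(T+d).$$
With probability at least $1-\delta/20$, every column of $N_2$ has squared norm $O(Ld)$. Conditioning on $N_2$ and taking $H=N_2^\top$ then gives $\|N_1N_2^\top\|^2\lesssim L^2d(T+d)$.

Up to a scalar, the matrix in step 3 equals
$$(\Psi V+N_1V)(\Psi V+N_2V)^\top+\Omega,\qquad\Omega=N_1(I-VV^\top)N_2^\top,$$
and $\|\Omega\|^2\lesssim L^2d(T+d)$. The first summand has rank at most $k$, so the $(k+1)$-st singular value of the sum is at most $\|\Omega\|$. Therefore
$$\|P_U^\perp(\Psi V+N_1V)\|\le\frac{2\|\Omega\|}{\sigma_k(\Psi V+N_2V)}.$$

By (9), Assumption 3.3 and the hypotheses of the theorem, $\sigma_k^2(\Psi V)\gtrsim cn_1T/(\sigma^2k)\gg Ld$. The denominator is thus at least $\sigma_k(\Psi V)/2$, and
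$$\|P_U^\perp\Psi\|^2\lesssim Ld+\frac{L^2d(T+d)\sigma^2k}{cn_1T}\lesssim Ld\Big(1+\frac{L\sigma^2k}{cn_1}\Big).$$

Finally, $C^{-1/2}B^*=\sigma\Psi W^{*\dagger}$. So for every unit vector $w$, (9) gives
$$\min_v\|\Sigma_{T+1}^{1/2}(\tilde Bv-B^*w)\|^2\lesssim\frac{\sigma^2}{cn_1}\|P_U^\perp\Psi W^{*\dagger}w\|^2\lesssim\frac{\sigma^2k}{cn_1T}\|P_U^\perp\Psi\|^2.$$
Combining the last two displays proves the theorem. ∎
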